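# Shifts Are Enough: One Bit per Neuron in Frozen Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random ReLU networks in which all weights and all normalization scales are frozen, so that only the shifts (biases) can be tuned. Known constructions of polynomial size rely on the scales, and known constructions with shifts alone are exponentially wide. We prove that shifts alone suffice at nearly the size needed with scales. With high probability, one frozen Gaussian network of depth $2l$ and width $\widetilde O(d^2\log(1/\varepsilon))$ approximates, to error $\varepsilon$, every network of depth $l$ and width $d$ with weight matrices of norm at most one. As $\varepsilon\to0$ the width is $(1+o(1))\,d^2\log_2(1/\varepsilon)$. For a single target layer, no choice of frozen weights at any fixed depth improves the constant $1$. The main tool is a sharp subset sum theorem for random matrices of rank one. We also show that shifts give universal approximation at a width that does not depend on the accuracy.

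## 1 Introduction

Large networks are now routinely adapted to new tasks by adjusting a very small part of them. Two of the smallest choices are the scales and shifts of the normalization layers (Frankle et al., 2021), and the shifts alone (Ben Zaken et al., 2022). Giannou et al. (2023) asked what the normalization layers of a frozen network can express, and showed that $d^2$ neurons reproduce any layer of width $d$. In their construction, each real scale stands in for one real weight of the target. When the scales are frozen too, universality was proved by Williams et al. (2025), but through a construction whose width is exponential in the dimension. This leaves open whether shifts alone can imitate an arbitrary network at polynomial size, and what the right size is.

There is a reason for doubt. A shift moves the kink of a ReLU but cannot change its slopes. On each linear region, the forward pass collapses to a matrix that depends only on which neurons are active. A frozen network with $n$ hidden neurons therefore has a fixed list of at most $2^n$ such matrices, and the shifts can only select from it.

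We show that for Gaussian weights this list is almost as evenly spread as a list of its length can be. Each additional neuron essentially doubles the volume that it covers in matrix space, so each neuron stores one bit of the target.

Our contributions are as follows.

1. We prove that the subset sums of $m$ random $d\times d$ matrices of rank one approximate all matrices in a large ball to precision $2^{-(1-o(1))m/d^2}$.
2. We prove that, by tuning only shifts, one frozen network approximates all targets of a given size and norm, using $(1+o(1))d^2\log_2(1/\varepsilon)$ neurons per target layer.
3. We prove a matching lower bound for a single target layer, valid for arbitrary frozen weights and any fixed depth.
4. We prove universal approximation by shifts at bounded width. With orthogonal weights and one output gain, the minimum width of fully trained networks suffices.

## 2 Previous Work

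The closest result is Theorem 1 of Giannou et al. (2023). It represents any target of depth $l$ and width $d$ exactly, by tuning the scales and shifts of a random network of depth $2l$ whose widths alternate between $d^2$ and $d$. We use their alternating architecture and their device of linearizing a ReLU with a large shift. Burkholz (2024) extended this line of work to convolutional networks and other activations. Both papers solve equations for real-valued scales, which are unavailable here.

Williams et al. (2025) proved that random networks with one hidden layer and learned biases are universal. They use very negative biases to switch neurons off, as we do. Their argument keeps neurons whose entire weight vector happens to lie near a prescribed one, which is exponentially rare. For the related models of shallow random features and shallow neuron pruning, exponential lower bounds were given by Yehudai and Shamir (2019) and Malach et al. (2020).

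Pensia et al. (2020) brought the subset sum theorem of Lueker (1998) into the theory of pruning, and proved a lower bound by counting subnetworks. They remove individual weights, so each target weight gets its own scalar subset sum problem. Switching off a neuron changes all $d^2$ weights at once. In dimension $D$, Becchetti et al. (2022) showed that $O(D^3\log(1/\varepsilon)\log(D/\varepsilon))$ Gaussian vectors suffice, and da Cunha et al. (2023) allowed some dependence between coordinates, again at polynomial cost. We need about $D\log_2(1/\varepsilon)$ summands, where $D=d^2$, although our summands lie on a set of dimension only $2d-1$.

Following the covered volume as summands are added goes back to Erdős and Rényi (1965) and Lueker (1998). Our new ingredient is an expansion inequality for steps of rank one, which keeps this method efficient in high dimension. The reduction of a forward pass to one matrix, with distances between matrices controlling distances between outputs, is developed for general activations by Leblanc et al. (2024). We need only an elementary ReLU version, given below.

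## 3 Mathematical Background: Notation and Known Results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma$ for the ReLU. Logarithms without a subscript are natural. The letters $c,C$, with or without indices, denote positive absolute constants.

A *target* of depth $l$, width $d$ and norm $R\ge1$ is a map $x\mapsto z_l^*$ given by
$$y_0^*=x,\qquad z_i^*=A_iy_{i-1}^*+b_i,\qquad y_i^*=\sigma(z_i^*),$$
where $A_i\in\mathbb R^{d\times d}$, $\|A_i\|\le R$, and the $b_i$ are arbitrary. Narrower networks are included by padding with zeros.

A normalized layer has the form $y\mapsto\sigma(\Gamma Wy+\beta)$ with $\Gamma$ diagonal. We freeze $W$ and fix $\Gamma=I$. The *frozen network* with $l$ *blocks* of width $m$ is the map $x\mapsto z_l$ given by
$$y_0=x,\qquad z_i=U_i\,\sigma(V_iy_{i-1}+\beta_i)+\beta_i',\qquad y_i=\sigma(z_i).$$
The entries of $V_i\in\mathbb R^{m\times d}$ and $U_i\in\mathbb R^{d\times m}$ are independent centered Gaussians with the usual fan-in variances $2/d$ and $2/m$. Only the shifts $\beta_i,\beta_i'$ are tuned.

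For a block $(U,V)$ and a mask $\xi\in\{0,1\}^m$, the *induced matrix* is
$$M_\xi=U\operatorname{diag}(\xi)V=\frac{2}{\sqrt{md}}\,S_\xi,\qquad S_\xi=\sum_{j=1}^m\xi_j\,u_jv_j^T,$$
where the $u_j,v_j$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma 3.1.** *For every bounded set of inputs, every mask $\xi$ and every $b\in\mathbb R^d$, there are shifts for which the block computes $y\mapsto M_\xi y+b$ on that set.*

Indeed, take $\beta_j$ large and positive if $\xi_j=1$, and large and negative otherwise. Then set $\beta'=b-U\operatorname{diag}(\xi)\beta$.

We use three known results. For the first, let $\gamma$ be the standard Gaussian measure on a Euclidean space $\mathcal V$. Then $L^2(\gamma)$ is the orthogonal sum of the Hermite spaces $\mathcal H_k$, and $\mathcal H_k$ is identified with the symmetric tensors in $\mathcal V^{\otimes k}$. Let $T_\tau$ act on $\mathcal H_k$ as multiplication by $e^{-\tau k}$.

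**Theorem 3.2** (Nelson, 1973; see Janson, 1997, Chapters 4 and 5).

1. *Let $B$ be a symmetric contraction of $\mathcal V$, and let $Y=BX+(I-B^2)^{1/2}X'$ with $X,X'\sim\gamma$ independent. The operator $f\mapsto\mathbb E[f(Y)\mid X]$ acts on $\mathcal H_k$ as $B^{\otimes k}$.*
2. *For $\tau\ge0$, we have $\langle f,T_\tau f\rangle\le\|f\|^2_{L^{r}(\gamma)}$ with $r=1+e^{-\tau}$.*

**Theorem 3.3** (Bang, 1951). *If finitely many slabs cover a Euclidean ball, the sum of their widths is at least its diameter.*

A *max-min string* is a function obtained from an affine function by repeatedly taking the maximum or minimum with another affine function.

**Theorem 3.4** (Hanin and Sellke, 2017). *For compact $K\subset\mathbb R^n$, max-min strings are dense in $C(K)$. Each is computed on $K$ by a ReLU network with hidden width $n+1$. Networks with hidden width at most $n$ are not dense in $C([0,1]^n)$.*

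## 4 Theoretical Results

We now state our results. Apart from the short proof of the lower bound, the proofs are in Appendix A. We begin with the distribution of the induced matrices of one block.

**Theorem 4.1.** *There is a constant $C$ with the following property. Let $R\ge1$ and $0<\delta\le1/2$, and suppose that*
$$q:=\frac m{d^2}-CR\,\frac{\sqrt m}{d}\,\log^4\frac m\delta\ \ge\ 1 .$$
*With probability at least $1-\delta$, for every $X\in\mathbb R^{d\times d}$ with $|X|\le Rd\sqrt m$ there is a mask $\xi$ such that all entries of $S_\xi-X$ have absolute value at most $2^{-q}$. On this event, every $A$ with $\|A\|\le R$ satisfies $\|M_\xi-A\|\le2^{-q}$ for some $\xi$.*

Applying this to each block gives the main theorem. The frozen weights are drawn once, before the target is chosen.

**Theorem 4.2.** *Let $R\ge1$, $0<\varepsilon<1$ and $0<\delta\le1/2$, and suppose that*
$$\frac m{d^2}-CR\,\frac{\sqrt m}{d}\,\log^4\frac{lm}\delta\ \ge\ \log_2\frac{2lR^l}{\varepsilon}. \tag{1}$$
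*With probability at least $1-\delta$, the frozen network with $l$ blocks of width $m$ has the following property. For every target of depth $l$, width $d$ and norm $R$, there are shifts such that*
$$\sup_{|x|\le1}|z_l(x)-z_l^*(x)|\le\varepsilon .$$

**Remark 4.1.** For $R=1$, condition (1) holds whenever
$$m\ge C'd^2\big(\log(l/\varepsilon)+\log^8(2dl/\delta)\big).$$
The number of tuned shifts thus equals the number $ld^2$ of target weights, up to logarithmic factors. For fixed $d,l,R,\delta$ and $\varepsilon\to0$, condition (1) holds with
$$m=(1+o(1))\,d^2\log_2(1/\varepsilon).$$

The next theorem shows that the last expression is sharp for $l=1$. The frozen weights in it may be designed by hand, and the shifts may place kinks anywhere.

**Theorem 4.3.** *Consider a ReLU network from $\mathbb R^d$ to $\mathbb R^d$ with arbitrary fixed weights and hidden widths $n_1,\dots,n_L$. Suppose that for every $A$ with $\|A\|\le1$, some choice of shifts approximates $x\mapsto Ax$ within $\varepsilon$ on the unit ball. Then*
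$$\sum_{t=1}^Ln_t\ \ge\ d^2\Big(\log_2\frac1\varepsilon-\sum_{t=1}^L\log_2(n_t+2)\Big).$$

*Proof.* Given a ball of radius $r$ and at most $n$ hyperplanes, put $r'=r/(n+2)$. The closed $r'$-neighbourhoods of the hyperplanes have total width at most $2nr'<2(r-r')$. By Theorem 3.3 they do not cover the concentric ball of radius $r-r'$. Hence the original ball contains a ball of radius $r'$ that meets none of the hyperplanes.

Fix $A$ and its shifts. Apply this observation layer by layer to the zero sets of the nonconstant pre-activations, which are affine on the ball already selected. We obtain a ball of radius $r_*=\prod_t(n_t+2)^{-1}$ on which no neuron changes state. There the network is affine, and its linear part $M$ belongs to a list of at most $2^{\sum n_t}$ matrices determined by the weights.

Comparing antipodal points of this ball gives $\|M-A\|\le\varepsilon/r_*$. The operator norm balls of radius $\varepsilon/r_*$ around the list therefore cover the unit operator norm ball. Comparing volumes gives $2^{\sum n_t}(\varepsilon/r_*)^{d^2}\ge1$. ∎

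In Theorem 4.2 the width grows with the accuracy. Our last two results show that depth can take its place. In both, inputs $x\in\mathbb R^n$ are padded to $(x,0)\in\mathbb R^{n+1}$.

**Theorem 4.4.** *Let $d=n+1$ and $m\ge C''d^2\log^8(2d)$, and draw an infinite sequence of independent blocks of width $m$. Almost surely, for every compact $K\subset\mathbb R^n$, every $f\in C(K)$ and every $\varepsilon>0$, there are $l$ and shifts such that the first coordinate of $z_l$ is within $\varepsilon$ of $f$ on $K$.*

**Theorem 4.5.** *Let $W_1,W_2,\dots$ be independent Haar-distributed matrices in $O(n+1)$, and put $y_0=(x,0)$, $z_t=W_ty_{t-1}+\beta_t$ and $y_t=\sigma(z_t)$. Almost surely, for every compact $K\subset\mathbb R^n$, every $f\in C(K)$, every $\varepsilon>0$ and all sufficiently large $L$, there are shifts and a scalar $\lambda$ such that $\lambda(z_L)_1$ is within $\varepsilon$ of $f$ on $K$.*

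**Remark 4.2.** By Theorem 3.4, the width $n+1$ cannot be lowered even if all weights are trained. The single gain $\lambda$ cannot be removed, since a ReLU network with orthogonal weights is $1$-Lipschitz.

## 5 Discussion

### 5.1 What the Scales Contribute

With scales, $d^2$ neurons represent a $d\times d$ matrix exactly (Giannou et al., 2023). Without them, Theorem 4.3 rules out exact representation of all such matrices, and $q$ bits of precision cost $(1+o(1))qd^2$ neurons at bounded depth. In this sense one scale is worth $q$ shifts.

### 5.2 Other Architectures

Surplus neurons can be switched off, and the ReLU is positively homogeneous. Theorem 4.2 therefore also holds when every hidden layer has width $m$ and each layer has its own positive Gaussian variance. The output must then be multiplied by a constant that depends only on the widths and variances.

### 5.3 Limitations

Our lower bound concerns one target layer at bounded depth. We do not prove that the cost of $l$ layers must be $l$ times as large. Theorems 4.4 and 4.5 give no bound on the depth. Finally, these are existence results, and we do not claim that gradient descent or any efficient algorithm finds the shifts.

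## 6 Conclusion

The shifts of a frozen ReLU network can only select among finitely many induced matrices. For Gaussian weights, these matrices cover the space of target layers at the best rate that counting allows. The scales of the normalization layers can thus be frozen at only a logarithmic cost in size, and universality survives at bounded width.

## Appendix A: Proofs

Throughout, $D=d^2$. The proof of Theorem 4.1 has three stages. Most of the neurons are spent on covering a set of moderate volume. A smaller batch expands this set until it has nearly full Gaussian measure, and a last batch closes the remaining holes. We first prove the lemmas for the middle stage.

### A.1 Expansion by steps of rank one

In this subsection $\gamma$ is the standard Gaussian measure on $\mathbb R^{d\times d}$, with density $\varphi$. We fix numbers $\Lambda,H,N$ satisfying
$$\Lambda\ge C_0,\qquad H\ge\max(D,\Lambda),\qquad N=C_1H\Lambda^2\le e^{\Lambda}, \tag{2}$$
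where $C_0,C_1$ are sufficiently large. A *step* is a matrix $\Delta=uv^T/\sqrt N$, with $u,v$ independent standard Gaussian vectors.

**Lemma A.1.** *Let $\mathcal A$ be a Borel set, let $a=\gamma(\mathcal A)$, and suppose that $p=\min(a,1-a)\ge e^{-H}$. For a step $\Delta$, put $a'=\gamma(\mathcal A\cup(\mathcal A+\Delta))$. Then*
$$\mathbb E\min(a'-a,\ a)\ \ge\ \frac cN\,p\log\frac1p .$$

*Proof.* We compare the step with a move that preserves $\gamma$.

**The move.** The event $d/2\le|v|^2\le2d$ has probability at least an absolute constant $c_0>0$. Draw $v$ conditioned on this event, and put
$$e=v/|v|,\qquad P=ee^T,\qquad \alpha=\frac{|v|^2}{2N},\qquad \rho=1-\alpha,\qquad s=\sqrt{1-\rho^2}.$$
The vector $e$ is uniform on the sphere, and $\alpha_0\le\alpha\le4\alpha_0$ with $\alpha_0=d/(4N)$. Independently draw $X\sim\gamma$ and a standard Gaussian $w\in\mathbb R^d$, and set
$$Y=X(I-\alpha P)+s\,we^T,\qquad \Delta=Y-X,\qquad Z=(X+Y)/2 .$$

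Given $v$, the pair $(X,Y)$ is Gaussian and exchangeable, so $\Delta$ and $Z$ are independent. Since $\alpha^2+s^2=2\alpha=|v|^2/N$, the matrix $\Delta=(sw-\alpha Xe)e^T$ has the conditional law of $uv^T/\sqrt N$. The matrix $Z$ has variance $1-\alpha/2$ in the $d$ coordinates of $Ze$ and variance $1$ in the orthogonal directions. Its conditional density is therefore at most $(1-\alpha/2)^{-d/2}\varphi\le2\varphi$, because $\alpha d\le D/N\le1$.

**Its spectrum.** Let $\mathsf Kf(X)=\mathbb E[f(Y)\mid X]$. By Theorem 3.2(1), $\mathsf K$ acts on $\mathcal H_k$ as a restriction of $I\otimes\mathbb E(I-\alpha P)^{\otimes k}$. Its eigenvalues there are at most
$$\lambda_k=\big\|\mathbb E(I-\alpha_0P)^{\otimes k}\big\|,$$
which is nonincreasing in $k$. Write $P_i$ for $P$ acting on the $i$-th factor of $(\mathbb R^d)^{\otimes k}$. These projections commute, so
$$(I-\alpha_0P)^{\otimes k}\preceq I-\alpha_0\sum_iP_i+\alpha_0^2\sum_{i<j}P_iP_j .$$

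Let $E_{ab}$ be the matrix units, $F=\sum_{a,b}E_{ab}\otimes E_{ba}$ the swap, and $J=\sum_{a,b}E_{ab}\otimes E_{ab}$. The second and fourth moments of a uniform unit vector give
$$\mathbb EP_i=\frac Id,\qquad \mathbb EP_iP_j=\frac{I+F_{ij}+J_{ij}}{d(d+2)} .$$
The operators $L_{ab}=\sum_i(E_{ab}-E_{ba})_i$ are skew-symmetric, and expanding their squares gives
$$0\preceq-\sum_{a<b}L_{ab}^2=k(d-1)I-2\sum_{i<j}(J_{ij}-F_{ij}).$$
Together with $F_{ij}\preceq I$, this yields $\sum_{i<j}\mathbb EP_iP_j\preceq\frac{3k^2+kd}{2d^2}I$. With $\tau=\alpha_0/d=1/(4N)$, we obtain
$$\lambda_k\le1-\tau k+\tfrac32(\tau k)^2+\tfrac12\alpha_0\tau k .$$
This is at most $1-\tau k/2$ when $\tau k\le1/6$. For larger $k$, comparison with $\lfloor1/(6\tau)\rfloor$ gives $\lambda_k\le1-1/24$. Hence $1-\lambda_k\ge(1-e^{-\tau k})/24$ for all $k$.

Let $\mathcal E$ be whichever of $\mathcal A$ and its complement has measure $p$. By Theorem 3.2(2), and since $\tau\log(1/p)\le\tau H\le1$,
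$$\begin{aligned}\Pr(X\in\mathcal E,\,Y\notin\mathcal E)&=\langle1_{\mathcal E},(I-\mathsf K)1_{\mathcal E}\rangle\ \ge\ \tfrac1{24}\langle1_{\mathcal E},(I-T_\tau)1_{\mathcal E}\rangle\\ &\ge\tfrac1{24}\big(p-p^{1+\tanh(\tau/2)}\big)\ \ge\ \frac{c_1}N\,p\log\frac1p .\end{aligned}\tag{3}$$

**Discarding irregular moves.** Call the move *regular* if $|\Delta|\le1$ and $|\langle Z,\Delta\rangle|\le1$. This condition is symmetric in $X$ and $Y$. Since $\mathbb E\exp(|X|^2/4)=2^{D/2}$,
$$\Pr(|X|^2>20H)\le \exp(-4H)\le p\exp(-3\Lambda).$$

For a fixed matrix $B$ and a standard Gaussian vector $g$, Jensen's and Markov's inequalities give $\Pr(|Bg|^2>t|B|^2)\le\sqrt2\exp(-t/4)$. Fix $X=x$ with $|x|^2\le20H$. Outside an event of conditional probability $O(\exp(-3\Lambda))$, we have
$$|xv|^2\le12\Lambda|x|^2,\qquad |w|^2\le12\Lambda d,\qquad \langle xe,w\rangle^2\le12\Lambda|xe|^2 .$$
Here the conditioning of $v$ costs at most a factor $1/c_0$. As $s^2\le|v|^2/N\le2d/N$, each of $s^2|xe|^2$, $s^2|w|^2$ and $s^2\langle xe,w\rangle^2$ is then at most $2880\Lambda^2H/N=2880/C_1$. Moreover, $\alpha\le s$, and
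$$|\Delta|\le s|xe|+s|w|,\qquad 2\langle Z,\Delta\rangle=|Y|^2-|x|^2=s^2(|w|^2-|xe|^2)+2\rho s\langle xe,w\rangle .$$
So the move is regular if $C_1$ is large.

It follows that $\Pr(X\in\mathcal E,\text{ irregular})=O(p\exp(-3\Lambda))$. By (2), this is at most half of the last expression in (3). Exchangeability now gives
$$\Pr(X\in\mathcal A,\ Y\notin\mathcal A,\ \text{regular})\ \ge\ \frac{c_1}{2N}\,p\log\frac1p . \tag{4}$$

**Returning to translations.** For a regular move, $\varphi(Z\pm\Delta/2)\ge\exp(-5/8)\varphi(Z)\ge\varphi(Z)/2$. Let $\mathbb E'$ denote expectation over $\Delta$ with $v$ conditioned as above. By the bound on the density of $Z$, the left side of (4) is at most
$$4\,\mathbb E'\int_{\{x\in\mathcal A,\ x+\Delta\notin\mathcal A\}}\min\big(\varphi(x),\varphi(x+\Delta)\big)\,dx .$$
The integral is at most $a$, and also at most $\gamma((\mathcal A+\Delta)\setminus\mathcal A)=a'-a$. Removing the conditioning costs a factor $1/c_0$, which proves the lemma. ∎

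**Lemma A.2.** *Let $\gamma(\mathcal A_0)\ge e^{-H}$, and put $\mathcal A_t=\mathcal A_{t-1}\cup(\mathcal A_{t-1}+\Delta_t)$ for independent steps $\Delta_t$. For $T=\lceil C_2N\Lambda\rceil$, we have $\gamma(\mathcal A_T)\ge1-e^{-H}$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* The sequence $a_t=\gamma(\mathcal A_t)$ is nondecreasing. We apply Lemma A.1 conditionally on the past, in two ranges.

Suppose that $e^{-H}\le a<1-e^{-2}$. Then $p\log(1/p)$ is at least a constant times $a\log(1/a)$. Also $\log(a'/a)\ge\min(a'-a,a)/(2a)$. Hence
$$\mathbb E\log(1/a')\le(1-c_2/N)\log(1/a).$$
The variable $\log(1/a_t)\,1_{\{a_t<1-e^{-2}\}}$ therefore has expectation at most $He^{-c_2t/N}$. It exceeds $1/8$ whenever it is nonzero, so $\Pr(a_t<1-e^{-2})\le8He^{-c_2t/N}$.

Next put $b=1-a$ and $b'=1-a'$, and suppose that $e^{-H}<b\le e^{-2}$. Lemma A.1 gives
$$\mathbb Eb'\le b\Big(1-\frac cN\log\frac1b\Big)\le b^{1+c/N}.$$
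The function $\psi(b)=1/\log(1/b)$, with $\psi(0)=0$, is increasing and concave on $[0,e^{-2}]$. Thus $\mathbb E\psi(b')\le\psi(b)/(1+c/N)$. Since $\psi(b)>1/H$ in this range, the probability of remaining in it for $t$ more steps is at most $H(1+c/N)^{-t}$.

As $H\le e^\Lambda$, allowing $\lfloor T/2\rfloor$ steps for each range proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Put
$$\Lambda=\log(m/\delta),\qquad H=10R\Lambda d\sqrt m,\qquad N=C_1H\Lambda^2 .$$
The definition of $q$ reads
$$m=qD+\tfrac C{10}H\Lambda^3. \tag{5}$$
For large $C$, the hypothesis $q\ge1$ forces $m$ and $\Lambda$ to exceed any prescribed absolute constant. It also gives $10\Lambda D\le H$ and $2H\le N\le m$. In particular, (2) holds. Write $\mathbb B(r)$ for the Frobenius ball of radius $r$ about $0$.

**Two estimates.** Let $G$ be a sum of $j\le m$ of the matrices $u_iv_i^T$, with arbitrary fixed signs. The signs do not affect its law.

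*(a) If $j\ge3d$, then $G$ has an everywhere positive density bounded by $1$.* Given the $v_i$, its rows are independent Gaussians with covariance $\Sigma=\sum v_iv_i^T$. Its density is thus positive and at most $\mathbb E(\det\Sigma)^{-d/2}$. The determinant is a product of $d$ independent $\chi^2$ variables, each with some number $k\ge2d+1$ of degrees of freedom. For these,
$$\mathbb E(\chi_k^2)^{-d}=\frac1{(k-2)(k-4)\cdots(k-2d)}\le1,$$
and Cauchy–Schwarz gives the claim.

*(b) We have $\Pr(|G|>H)\le\delta/(16m)$.* An entry $g$ of $G$ satisfies $\mathbb Ee^{tg}=(1-t^2)^{-j/2}\le2$ for $t=\pm1/(2\sqrt m)$. Hence $\Pr(|g|>10\Lambda\sqrt m)\le4e^{-5\Lambda}$. Take a union bound over the $D\le m$ entries.

**Stage 1: covering a set of moderate volume.** Let $Q$ be the cube of side $2^{-q}$ centered at $0$. Its volume is $\omega=2^{-qD}$. Put
$$n=\lceil1/\omega\rceil,\qquad m_1=\lceil qD+1+3d\log_2(m+1)\rceil\le qD+H .$$
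A Hamming ball of radius $3d$ in $\{0,1\}^{m_1}$ has at most $(m+1)^{3d}$ points. A greedy choice therefore gives $n$ masks on the first $m_1$ neurons with pairwise distances at least $3d$.

Let $f$ be the sum of the indicators of the cubes $S_\xi+Q$ over these masks. By (a), two different cubes have expected intersection volume at most $\omega^2$. Thus
$$\mathbb E\int f^2\le n\omega+n^2\omega^2\le6 .$$
By Markov's inequality and (b), with probability at least $1-\delta/4$ we have $\int f^2\le48/\delta$ and at least half of the centers lie in $\mathbb B(H)$.

Let $\mathcal A_0\subset\mathbb B(2H)$ be the union of the cubes with these centers. Then $\int_{\mathcal A_0}f\ge1/2$, and Cauchy–Schwarz gives $\operatorname{vol}(\mathcal A_0)\ge\delta/192$.

**Stage 2: expanding it.** Let $\gamma_N$ be the centered Gaussian measure with covariance $NI$. On $\mathbb B(2H)$ its density is at least
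$$(2\pi N)^{-D/2}e^{-2H^2/N}\ge e^{-H/4}. \tag{6}$$
Hence $\gamma_N(\mathcal A_0)\ge e^{-H}$. Rescale by $N^{-1/2}$ and apply Lemma A.2 to the next $T=\lceil C_2N\Lambda\rceil$ neurons.

With conditional probability at least $1-\delta/4$, we obtain a union $\mathcal A_T$ of cubes $S_\xi+Q$, with masks supported on the first $m_1+T$ neurons, such that $\gamma_N(\mathcal A_T)\ge1-e^{-H}$. By (6), the set $\mathcal B=\mathbb B(2H)\setminus\mathcal A_T$ has volume at most $e^{-H/2}$.

**Stage 3: closing the holes.** Take $k=\lceil6m/H\rceil$ disjoint groups of $3d$ fresh neurons, and let $G_1,\dots,G_k$ be the sums of $u_iv_i^T$ over these groups. We have $3dk\le H$. The three stages together use at most $qD+2H+T$ neurons, which is at most $m$ by (5).

Define
$$\mathcal U=\{X\in\mathbb B(H):\ X-G_j\in\mathcal B\text{ for all }j\}.$$
By (a) and independence, conditionally on the first two stages,
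$$\mathbb E\operatorname{vol}(\mathcal U)\le(2H)^De^{-kH/2}\le e^{m}e^{-3m}\le e^{-m}\omega .$$
Since $e^{-m}\le\delta/8$, Markov's inequality and (b) show that, with conditional probability at least $1-\delta/4$, we have $\operatorname{vol}(\mathcal U)<\omega$ and $|G_j|\le H$ for all $j$.

Assume that all three stages succeed, and let $|X|\le Rd\sqrt m$. The cube $X+Q$ lies in $\mathbb B(H)$ and has volume $\omega$, so it contains a point $X'\notin\mathcal U$. For some $j$, the point $X'-G_j$ lies in $\mathbb B(2H)\setminus\mathcal B\subset\mathcal A_T$. Adding group $j$ to the corresponding mask gives $X'\in S_\xi+Q$. All entries of $S_\xi-X$ are therefore at most $2^{-q}$ in absolute value.

Finally, if $\|A\|\le R$, then $X=\sqrt{md}\,A/2$ satisfies $|X|\le Rd\sqrt m$. For its mask,
$$\|M_\xi-A\|\le\frac{2}{\sqrt{md}}\,d\,2^{-q}\le2^{-q}. \qquad ∎$$

### A.3 Proof of Theorem 4.2

Put $\eta=\varepsilon/(2lR^l)$. Apply Theorem 4.1 to each block with failure probability $\delta/l$. With probability at least $1-\delta$, every block approximates every matrix of norm at most $R$ within $\eta$.

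Given a target, choose an induced matrix $M_i$ of block $i$ with $\|M_i-A_i\|\le\eta$. Use Lemma 3.1 successively, choosing the constant terms so that $z_i(0)=z_i^*(0)$. For $|x|\le1$,
$$z_i(x)-z_i^*(x)=M_i\big(y_{i-1}(x)-y_{i-1}^*(x)\big)+(M_i-A_i)\big(y_{i-1}^*(x)-y_{i-1}^*(0)\big).$$
Since $\sigma$ is $1$-Lipschitz, the uniform errors $E_i$ satisfy $E_0=0$ and $E_i\le(R+\eta)E_{i-1}+\eta R^{i-1}$. As $l\eta\le1$, we conclude that
$$E_l\le(R+\eta)^l-R^l\le2l\eta R^l=\varepsilon. \qquad ∎$$

### A.4 Proof of Theorem 4.4

We claim that for every matrix $A$ and every $\eta>0$, almost surely there are $t\ge1$ and induced matrices $M_1,\dots,M_t$ of the first $t$ blocks with $\|M_t\cdots M_1-A\|<\eta$.

The claim implies the theorem. Almost surely it holds for all starting blocks and all rational $A,\eta$ at once, and hence for all $A,\eta$. By Lemma 3.1, a run of consecutive blocks computes $y\mapsto M_t\cdots M_1y+b$ on any bounded set, for any $b$, if large constant terms keep the intermediate narrow layers active. Each layer of a network supplied by Theorem 3.4 can thus be approximated arbitrarily well by one run.

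**A potential.** For invertible $X$, put $\nu(X)=\log\max(\|X\|,\|X^{-1}\|)$. Then $\nu(XY)\le\nu(X)+\nu(Y)$. Call a block *good* if its induced matrices approximate every matrix of norm at most $4$ within $1/8$. By Theorem 4.1 and the assumption on $m$, a block is good with probability at least $1-1/m$.

Suppose that the current product $X$ has $\nu(X)>\log4$ and the next block is good. Using the singular value decomposition, choose $B$ with $\|B\|,\|B^{-1}\|\le4$ that moves each singular value of $X$ toward $1$ by a factor of $4$, stopping at $1$. Then $\nu(BX)=\nu(X)-\log4$. Choose an induced matrix $M$ with $\|M-B\|\le1/8$. We have $\|MB^{-1}-I\|\le1/2$, so
$$\nu(MX)\le\nu(X)-\log2 .$$

If the block is not good, use the full mask, whose induced matrix we denote by $M_{\mathbf 1}$. We check that $\mathbb E\nu(M_{\mathbf 1})^2=O(\log^2m)$. First, $\mathbb E|M_{\mathbf 1}|^2=4d$. Second, as in (a), $M_{\mathbf 1}$ has the law of $2(md)^{-1/2}G\Sigma^{1/2}$, where $\Sigma\succeq G'^TG'$ and $G,G'$ are standard Gaussian $d\times d$ matrices. Each row of $G^{-1}$ has norm distributed as the reciprocal of the absolute value of a standard normal variable. Hence $\Pr(\|G^{-1}\|>t)\le d^{3/2}/t$, and likewise for $G'$. These bounds give the required moment estimate.

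**Recurrence.** While $\nu(X)>\log4$, its increments are bounded above by independent copies of
$$-(\log2)\,1_{\text{good}}+\nu(M_{\mathbf 1})\,1_{\text{not good}} .$$
The mean is at most $-(1-1/m)\log2+O(m^{-1/2}\log m)$, which is negative. By the strong law of large numbers, the product returns to the compact set $\{\nu\le\log4\}$ almost surely.

Whenever the product $X$ lies in this set, as it does initially, use the full mask in the next block. By (a) and compactness, the probability that $\|M_{\mathbf 1}-AX^{-1}\|<\eta/4$ is bounded below by a positive number independent of $X$. On this event $\|M_{\mathbf 1}X-A\|<\eta$, and we stop. Otherwise the product is almost surely still invertible, and we continue. Each attempt uses a fresh block, so some attempt succeeds almost surely. ∎

### A.5 Proof of Theorem 4.5

Put $O_t=W_t\cdots W_1$, and let $w_t$ be the transpose of its first row. The $w_t$ are independent and uniform on the sphere. Almost surely, every tail of this sequence is dense and no two terms are orthogonal. Fix such a realization.

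**The available operations.** Suppose that $y_{t-1}(x)=O_{t-1}p(x)+\text{const}$ on $K$, with $p$ continuous. Initially $O_0=I$ and $p(x)=(x,0)$. Give all neurons of layer $t$ except the first a large positive shift. For any prescribed $\theta$, a suitable shift of the first neuron gives $y_t=O_t\Pi(p)+\text{const}$, where
$$\Pi(p)=p+(\theta-\langle w_t,p\rangle)_+\,w_t .$$
This is the orthogonal projection onto a half-space. For very negative $\theta$ it fixes $p(K)$, so we may wait until $w_t$ is close to any desired direction. These projections are $1$-Lipschitz and depend continuously on the direction, uniformly on bounded sets. We can therefore approximate any finite composition of projections onto half-spaces.

Afterwards, choose a layer $s$ for which $w_s$ is close to the last coordinate vector. Keep its first neuron active, switch off the others, and keep all later neurons active. For every $L>s$,
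$$(z_L)_1=\langle w_L,w_s\rangle\langle w_s,p\rangle+\text{const},$$
and the last shift removes the constant. Since $\langle w_L,w_s\rangle\ne0$, a suitable $\lambda$ lets us approximate any fixed multiple of the last coordinate of $p$.

**Computing max-min strings.** Let $h(x)=\langle a,x\rangle+b$ and $\eta>0$. Projecting $(x,\eta r)$ onto the half-space $\{(x,y):y\ge\eta h(x)\}$ adds the vector
$$\frac{\eta\,(h(x)-r)_+}{1+\eta^2|a|^2}\,(-\eta a,1).$$
In the coordinates $(x,r)$, this map converges to $(x,r)\mapsto(x,\max(r,h(x)))$ as $\eta\to0$, uniformly on bounded sets. The opposite half-space gives the minimum.

Starting from $r=0$, a maximum followed by a minimum with the same $h$ gives $r=h(x)$. Every max-min string is therefore a uniform limit on $K$ of $\eta^{-1}$ times the last coordinate of a composition of projections.

Choose a string within $\varepsilon/3$ of $f$ by Theorem 3.4. Choose $\eta$ so that the composition reproduces the string within $\varepsilon/3$. Finally, choose the layers so that their directions contribute an error of at most $\varepsilon/3$. ∎
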